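# THE WORST-CASE COST OF SWITCHING BETWEEN FORWARD AND REVERSE AUCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The combined auction algorithm of Bertsekas, Castañon, and Tsaknakis for the $n\times n$ assignment problem alternates between bids by persons and bids by objects, changing direction only after the assignment has grown. We show that its Gauss–Seidel version makes $\Theta(n^3\log(nC))$ bids in the worst case, where $C$ is the largest absolute integer benefit, $\varepsilon$ is scaled geometrically, and each phase starts from the empty assignment. This is $n$ times the bound for forward auction. The lower bound holds when the lowest-numbered node always bids and ties go to the lowest number. It comes from a single problem that, starting from zero prices, needs $\Omega(n^3)$ bids in every phase of every scaling schedule. If $q\le n/32$ new pairs are required between switches, the tight bound is smaller by a factor of $q$. We also show that the Jacobi version can submit $\Omega(n^3)$ bids in every phase, and that first-in first-out bidding in rounds can need $\Omega(n^{7/3})$ bids from a prescribed starting point at which forward auction needs $O(n^2)$.

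**Key words.** assignment problem, auction, reverse auction, $\varepsilon$-scaling, computational complexity

**AMS subject classifications.** primary, 90C27; secondary, 90C60, 68Q25

## 1. Introduction

In the symmetric assignment problem, $n$ persons are to be matched with $n$ objects so that the sum of the benefits $a_{ij}$ of the matched pairs is largest. The auction algorithm [Ber79] lets unassigned persons take objects from one another, raising a price by at least $\varepsilon$ each time. With $\varepsilon$-scaling, the auction is repeated for $O(\log(nC))$ decreasing values of $\varepsilon$, where $C=\max|a_{ij}|$, and each of these phases has $O(n^2)$ price rises; see [BeE88], [BeT89], and the related analysis of [GoT90].

Bertsekas, Castañon, and Tsaknakis [BCT93] combined this method with *reverse auction*, in which objects bid for persons. They observed that unrestricted switching between the two can prevent termination, and proposed to switch only after the assignment has gained a pair. The resulting method was much faster than forward auction in their experiments, which they attributed to its resistance to price wars. Further experiments appear in [Cas93], and an asymmetric version in [BeC92]. Since prices move in both directions, the analysis of forward auction does not apply, and [BCT93] proves only that the combined method is finite. We know of no earlier polynomial upper bound, or superquadratic lower bound, for the number of its bids in a scaling phase.

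In this paper we determine how far the termination result can be strengthened. The combined method with scaling is polynomial, but it does not inherit the bound of forward auction. Each change of direction can cost, in order of magnitude, as much as a worst-case forward phase.

In § 2, we prove that a phase with $R$ runs of forward or reverse bidding has $O(Rn^2)$ successful bids. The proof adapts the duality estimate used for forward auction. It also yields a simple test that restores the $O(n^2)$ bound.

In § 3, we give the main result, a matching example. A block of $\Theta(n)$ objects has its prices driven up by $\Omega(n\varepsilon)$ in a price war, and then driven down again, $\Theta(n)$ times. Each phase ends with prices that cause the same behavior in the next phase, whatever the next value of $\varepsilon$. The bound is therefore tight including its logarithmic factor, and no scaling schedule avoids the cubic cost. We also treat the Jacobi version.

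In § 4, we consider the version in which all unassigned nodes bid in turn. We show that it too can be slower than forward auction by a power of $n$. This example uses a prescribed starting point, and we do not claim that its exponent $7/3$ is tight.

Two of our ingredients have precedents. Price wars among equally attractive objects are the classical bad case for unscaled auction; see [Ber23, § 2.2]. Bids that sweep back and forth along a path were used by Konrad, Naidu, Walton, and Wang [KNWW26] to prove a quadratic lower bound for a forward auction with unit increments. In both settings prices only rise. What is new here is the use of one bidding direction to undo the progress of the other.

## 2. The combined algorithm and an upper bound

Let $\mathcal A$ be the set of person-object pairs that may be matched, viewed as the arcs of a bipartite graph. We assume that a complete assignment exists, and denote the optimal value by $A^*$. We also assume that every node has at least two neighbors, so that all bids are finite.

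The algorithm maintains an assignment $S$, profits $\pi_i$, and prices $p_j$ satisfying *$\varepsilon$-complementary slackness* ($\varepsilon$-CS):

$$\pi_i+p_j\ge a_{ij}-\varepsilon\quad\forall (i,j)\in\mathcal A,\qquad \pi_i+p_j=a_{ij}\quad\forall (i,j)\in S. \tag{1}$$

**FORWARD ITERATION.** Each person $i$ in a nonempty set of unassigned persons selects a neighbor $j$ maximizing $a_{ij}-p_j$, and bids for it the amount

$$a_{ij}-\max_{(i,l)\in\mathcal A,\ l\ne j}\{a_{il}-p_l\}+\varepsilon .$$

At each selected object $j$, one highest bid is *successful* and becomes the price $p_j$. Its bidder $i$ is assigned to $j$, with $\pi_i:=a_{ij}-p_j$. The former partner of $j$, if any, becomes unassigned and keeps its profit.

A *reverse iteration* is obtained by interchanging persons with objects and profits with prices. Both iterations preserve (1) [BCT93, Prop. 5]. The *Gauss–Seidel version* has one bidder per iteration. In the *Jacobi version*, all unassigned nodes on the bidding side take part. A *run* is a maximal sequence of iterations in one direction.

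A *scaling phase* begins with $S=\emptyset$, with the final prices of the preceding phase (zero prices in the first phase), and with

$$\pi_i=\max_{(i,j)\in\mathcal A}\{a_{ij}-p_j\}. \tag{2}$$

It starts in the forward direction and ends when $S$ is complete. By *geometric scaling* we mean that the benefits are integer, $C\ge1$, and $\varepsilon$ takes the values $C/\theta,C/\theta^2,\ldots$ for a fixed $\theta>1$, ending with the first value below $1/n$.

**DEFINITION 1.** The *gap* of a pair $(\pi,p)$ satisfying (1) is

$$G=n+\frac1\varepsilon\Big(\sum_i\pi_i+\sum_jp_j-A^*\Big).$$

Adding (1) over an optimal assignment gives $G\ge0$. Under geometric scaling, every phase starts with

$$G\le(2\theta+1)n. \tag{3}$$

Indeed, in the first phase $\sum_i\pi_i-A^*\le2nC=2n\theta\varepsilon$. At the end of any phase, the profits and prices add up to at most $A^*$, and (2) then raises each profit by at most the old value of $\varepsilon$.

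**PROPOSITION 1.** *Suppose that consecutive iterations in one direction change the gap from $G$ to $\bar G$. Then $\bar G\le G+n$, and these iterations contain at most $n(G-\bar G+2n+2)$ successful bids.*

*Proof.* By symmetry, assume that the direction is forward. Consider the end of any of the iterations. Let $G'$ be the gap at that time, and let $\varepsilon\Delta_j$ and $\varepsilon\rho_i$ be the rise of $p_j$ and the fall of $\pi_i$ since the beginning of the sequence.

A successful bid raises a price by at least $\varepsilon$, so by (1) it does not raise the bidder's profit. Hence $\rho_i\ge0$. Comparing (1) at the two times gives

$$\Delta_j\le\rho_i+1\quad\text{for every currently assigned pair }(i,j). \tag{4}$$

Since $\Delta_j=0$ for unassigned objects, we obtain

$$G'\le G+n-\sum_{i\text{ unassigned}}\rho_i. \tag{5}$$

This proves the first assertion. Applying that assertion to the remaining iterations gives $\bar G\le G'+n$. By (5), every unassigned person therefore has $\rho_i\le G-\bar G+2n$.

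Now suppose that a bid displaces $i$ from $j$. Person $i$ becomes unassigned with unchanged profit, so by (4) we had $\Delta_j\le G-\bar G+2n+1$ before the bid. Each successful bid for $j$ raises $\Delta_j$ by at least one, and all but possibly the first displace a person. Thus $j$ receives at most $G-\bar G+2n+2$ successful bids. □

**PROPOSITION 2.** *An execution with initial gap $G_0$ and $R$ runs has at most $n\big(G_0+(2n+2)R\big)$ successful bids. In particular, if at least $q$ pairs must be added in a run before switching, where $1\le q\le n$, then geometric scaling uses $O\big((n^3/q)\log(nC)\big)$ successful bids.*

*Proof.* Add the bounds of Proposition 1 over the runs; the intermediate gaps cancel. For the second statement, use (3) and $R\le\lceil n/q\rceil$ in each phase. □

Proposition 1 also suggests a safeguard. Permit a switch only if the phase has so far had at most $n^2$ successful bids, and $\sum_i\pi_i+\sum_jp_j$ exceeds its initial value by at most $n\varepsilon$. The last run then starts with gap at most $G_0+n$, so the phase has at most $n^2+n(G_0+3n+2)$ successful bids. Under geometric scaling this is $O(n^2)$.

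### 2.1. Problems with equal benefits

In our examples, all arcs have the same benefit $C$. Define the *heights* of an object $j$ and a person $i$ by

$$h(j)=p_j/\varepsilon,\qquad h(i)=(C-\pi_i)/\varepsilon.$$

Condition (1) says that $h(i)\le h(j)+1$ on every arc and that partners have equal heights. Equation (2) gives each person the height of its lowest neighbor. A single bid takes the following form.

- A person *takes* its lowest neighbor. Both receive the height of its second lowest neighbor, plus one.
- An object *takes* its highest neighbor. Both receive the height of its second highest neighbor, minus one.

A displaced node keeps its height. We write "$x$ takes $y$ at $z$" when $z$ is the new common height. These rules do not involve $\varepsilon$, and are unaffected by adding a constant to all heights.

**PROPOSITION 3.** *Let $J$ be a set of $m\ge2$ objects. A sequence of $N$ forward bids, each made by a person adjacent to all of $J$, raises the largest height in $J$ by at most $\lceil N/(m-1)\rceil$. The symmetric statement holds for reverse bids and the smallest height in a set of persons.*

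*Proof.* Let $M$ be the largest height in $J$ at some time. Before each of the next $m-1$ bids, at least two objects of $J$ are still unchanged. The bid therefore produces a height of at most $M+1$. □

## 3. A cubic lower bound in every scaling phase

We use the *lowest-number rule*: the bidder is the unassigned node of lowest number on the bidding side, and ties between neighbors go to the lowest number. A *step* consists of the iterations following one increase of $|S|$ (or the start of the phase) up to and including the next increase.

We first construct a graph that behaves badly when the directions of the steps are prescribed. We then embed it in a problem where the switching rule produces these directions.

### 3.1. The oscillator

Let $m\ge3$ and $k\ge1$. The persons, in order of their numbers, are

$$b_1,\ldots,b_m,\quad v_1,\ldots,v_m,\quad u_{m+1},\quad u_1,\ldots,u_m,\quad s_1,\ldots,s_{2k}.$$

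The objects, in order of their numbers, are

$$b'_1,\ldots,b'_m,\quad s'_1,\quad v'_1,\ldots,v'_m,\quad u'_1,\ldots,u'_{m+1},\quad s'_2,\ldots,s'_{2k}.$$

Write $B=\{b_1,\ldots,b_m\}$ and $B'=\{b'_1,\ldots,b'_m\}$. The arcs are those of

(a) the cycle $u'_1,u_1,u'_2,u_2,\ldots,u'_{m+1},u_{m+1},v'_m,v_m,v'_{m-1},\ldots,v'_1,v_1,u'_1$;

(b) the *block*, which is the complete bipartite graph between $B\cup\{u_{m+1}\}$ and $B'\cup\{v'_m\}$;

(c) the paths $u'_1,s_r,s'_r,v_1$, for $r=1,\ldots,2k$;

(d) the single arc $(u_1,s'_{2k})$.

Matching each person with its primed namesake gives a complete assignment.

The two sides of the cycle serve as ramps of length about $m$. A chain of forward bids descends the $u$-ramp into the block and continues along the $v$-ramp, but turns back just before it would reach an unassigned object. On its way back it raises the $v$-ramp, and it cannot leave the block again until the whole block has risen. The next chain of reverse bids brings the block down in a similar way. Each oscillation uses up only two of the paths (c).

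**DEFINITION 2.** Prices for the oscillator are *admissible* if $u'_1$ has the smallest price, possibly with ties, and $s'_1,\ldots,s'_{2k}$ have equal prices.

Zero prices are admissible, and admissibility does not depend on $\varepsilon$. Below, $\mathsf F$ and $\mathsf R$ denote a forward and a reverse step.

**PROPOSITION 4.** *Start the oscillator with the empty assignment, admissible prices, the profits (2), and any $\varepsilon>0$. Use the lowest-number rule, with steps in the directions*

$$\mathsf R^{3m+2}(\mathsf F\mathsf R)^{k-1}\mathsf F. \tag{6}$$

*Then the persons of the block make at least $2km(m-1)$ bids, and the final prices are admissible. Moreover, after $t$ steps the assigned nodes are the first $t$ persons and the first $t$ objects.*

*Proof.* Every step is finite by Proposition 1. We will verify the last assertion as we go. It implies that step $t+1$ is opened by node number $t+1$, and that each further bid of the step is made by the node just displaced.

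Shift the heights so that $h(u'_1)=0$, and let $\delta\ge0$ be the common height of the $s'_r$. Initially all heights are nonnegative, and $u_1$, $v_1$, and all the $s_r$ have height zero.

For odd $r<2k$, let $\mathcal P_r$ denote the following situation in the middle of a reverse step.

- $u_i$ is assigned to $u'_i$ at height $-i$, for $1\le i\le m+1$.
- $v_1$ is assigned to $s'_r$ at height $-1$, and $v_i$ to $v'_{i-1}$ at height $-i$, for $2\le i\le m$.
- $s_i$ is assigned to $s'_i$ at height $-2$, for $i<r$.
- The persons $s_i$ with $i\ge r$ are unassigned at height $0$. The objects $s'_i$ with $i>r$ are unassigned at height $\delta$.
- The persons of $B$ are assigned within $B'\cup\{v'_m\}$, and the remaining object of that set is about to bid.

*(i) Reaching $\mathcal P_1$.* Initially the persons of $B$ have a common height, which is at least $h(u_{m+1})\ge0$. In the first $m$ steps, therefore, $b'_i$ takes $b_i$ at a height of at least $-1$. In the next $m$ steps, $s'_1$ takes $v_1$ at $-1$, and $v'_{i-1}$ takes $v_i$ at $-i$ for $i=2,\ldots,m$.

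The next step is opened by $v'_m$. As long as $u_{m+1}$ is unassigned, its height is nonnegative. Hence $v_m$ is not taken, and the heights in $B$ remain at least $-1$. The step thus stays in the block, and ends when $u_{m+1}$ is taken at a height of at least $-2$.

In the next $m$ steps, $u'_i$ takes $u_i$ at $-i$. Step $3m+2$ is opened by $u'_{m+1}$. Since $-2>-m$, it takes $u_{m+1}$ at $-m-1$. We are now in $\mathcal P_1$.

*(ii) Completing the reverse step from $\mathcal P_r$.* Until $v_m$ is taken, it has height $-m$, so $\varepsilon$-CS gives $h(v'_m)\ge-m-1$. Whenever an object of $B'$ bids, $v'_m$ has a partner in $B$. This partner is at least as high as $u_{m+1}$ and has a lower number. When $v'_m$ bids, it prefers $v_m$ to $u_{m+1}$. Thus $u_{m+1}$ is not taken, and the bidding leaves the block when $v'_m$ takes $v_m$.

Let $H$ be the largest height in $B\cup\{u_{m+1}\}$ at that moment. Since ties favor $B$ over $v_m$,

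$$-m-1\le H<-m. \tag{7}$$

Now $v'_i$ takes $v_i$ at $H-1-m+i$, for $i=m,\ldots,1$. Finally $s'_r$ takes $s_r$ at $H-m-1$, which ends the step. The objects of $B'$ have height at most $H$, and $s'_1,\ldots,s'_r$ have height at most $-2$.

*(iii) The forward step, up to the turn.* Person $s_{r+1}$ takes $u'_1$ at $\delta+1$. Person $u_1$, whose second lowest neighbor is $s'_{2k}$, takes $u'_2$ at $\delta+1$. Then $u_i$ takes $u'_{i+1}$ at $\delta+i$ for $i=2,\ldots,m$, and the bidding enters the block.

At this point $h(v'_m)=H-1$. While some object of $B'$ has height at most $H-1$, such an object is taken, at a height of at most $H$. Eventually all heights in $B'$ lie in $(H-1,H]$, and $v'_m$ is taken at some $y\in(H,H+1]$. Then $v_{i+1}$ takes $v'_i$ at $y+m-i$, for $i=m-1,\ldots,1$. By (7),

$$-2<h(v'_1)<0.$$

The displaced person $v_1$ therefore prefers each of $s'_1,\ldots,s'_r$ to $v'_1$, and prefers $v'_1$ to its other neighbors. It takes one of these $s'_i$ at a height below $1$. Since $h(u'_1)=\delta+1$, person $s_i$ takes it back at $\delta+2$.

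After this has happened for all $i\le r$, person $v_1$ takes $v'_1$ at $\delta+1$. Then $v_i$ takes $v'_i$ at $\delta+i$ for $i=2,\ldots,m$, and the bidding is in the block again.

*(iv) The price war.* Both $v'_m$ and $u'_{m+1}$ now have height $\delta+m$. Ties favor $B'$, then $v'_m$, then $u'_{m+1}$. Hence objects of $B'$ are taken until all their heights lie in $(\delta+m,\delta+m+1]$. These heights started below $-m$, so by Proposition 3 this requires more than $2m(m-1)$ bids.

Next $v'_m$ is taken at some $z\ge\delta+m+1$, and $v_{i+1}$ takes $v'_i$ at $z+m-i$, for $i=m-1,\ldots,1$. The step ends when $v_1$ takes $s'_{r+1}$.

If $r+1=2k$, the second lowest neighbor of $v_1$ in this last bid is $u'_1$, so $s'_{2k}$ is taken at $\delta+2$. The assignment is complete. All the $s'_i$ have height $\delta+2$, and no object is lower than $u'_1$, which has height $\delta+1$. The final prices are therefore admissible.

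If $r+1<2k$, then $s'_{r+1}$ is taken at $\delta+1$, and a reverse step follows.

*(v) Reaching $\mathcal P_{r+2}$.* Object $s'_{r+2}$ takes $v_1$ at $-1$, and $s'_{r+1}$ takes $s_{r+1}$ at $-2$. This displaces $u'_1$. Its highest neighbors are $s_1,\ldots,s_r$ at $\delta+2$, followed by $u_1$ at $\delta+1$. It takes each of these $s_i$ in turn at a height of at least $\delta$, and each time $s'_i$ takes $s_i$ back at $-2$.

Since $h(s_{r+2})=0$, object $u'_1$ next takes $u_1$ at $-1$. Then $u'_i$ takes $u_i$ at $-i$ for $i=2,\ldots,m+1$, and an object of the block is displaced.

As long as $v'_m$ remains assigned, its partner has height $z$, and any other person taken belongs to $B$ and receives a height of at least $z-1\ge\delta+m$. Consequently, when $v'_m$ first bids, the largest height $Y$ in $B$ satisfies

$$\delta+m\le Y\le z<h(v_m).$$

Thus $v'_i$ takes $v_i$ at $Y-1-m+i\ge1$, for $i=m,\ldots,2$.

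The displaced object $v'_1$ prefers $v_2$ to $v_1$, which has height $-1$. The bidding turns back, and $v'_{i-1}$ takes $v_i$ at $-i$ for $i=2,\ldots,m$. We are now in $\mathcal P_{r+2}$.

By induction, the price war (iv) occurs for each of the $k$ values $r=1,3,\ldots,2k-1$. □

### 3.2. The tight bound

We now remove the need to prescribe the directions. The case $q=1$ below is the algorithm that switches as soon as the rule of [BCT93] allows.

**PROPOSITION 5.** *Let $n\ge64$ and $1\le q\le n/32$ be integers. Consider the Gauss–Seidel algorithm that uses the lowest-number rule and switches after every $q$ added pairs. There is a graph with $n$ persons and $n$ objects on which, for any common benefit $C$, zero initial prices, and any sequence of positive values of $\varepsilon$, every scaling phase has at least $n^3/(1296q)$ bids.*

*Consequently, under geometric scaling and with at least $q$ added pairs required before each switch, the worst-case number of Gauss–Seidel bids is*

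$$\Theta\big((n^3/q)\log(nC)\big).$$

*Proof.* Let $m=\lfloor n/12\rfloor$ and $k=\lfloor n/(8q)\rfloor$. The directions of the $n$ steps of a phase are the first $n$ letters of the periodic word with period $\mathsf F^q\mathsf R^q$. The word (6) is a subsequence of the first $\lceil(3m+2)/q\rceil+k$ periods. These periods and two more have total length at most

$$2(3m+2)+2q(k+3)\le\frac{15n}{16}+4\le n.$$

Fix such a subsequence. At least two letters of each kind are left unused.

Add to the oscillator two disjoint complete bipartite graphs. The *forward component* has one person and one object for each unused $\mathsf F$. The *reverse component* has one person and one object for each unused $\mathsf R$.

To the $t$th letter of the subsequence, attach the $t$th person and the $t$th object of the oscillator. To each unused $\mathsf F$, attach a different person of the forward component. To each unused $\mathsf R$, attach a different object of the reverse component. On each side, number the attached nodes in the order of their letters, and number the other nodes last.

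By induction, each step is opened by the node attached to its letter on the bidding side. The step stays in that node's component, because a displaced node has a lower number than all nodes still waiting on its side. At its end, all nodes attached to this or an earlier letter are assigned. For steps in the oscillator, this follows from the last assertion of Proposition 4.

Hence the oscillator performs exactly the steps (6). Its prices are admissible at the start of the first phase, and by Proposition 4 at the start of every phase. Since $m\ge5$ and $k\ge4$, every phase has at least

$$2km(m-1)\ge2\cdot\frac{n}{10q}\cdot\frac{5n}{72}\cdot\frac{n}{18}=\frac{n^3}{1296q}$$

bids. Geometric scaling has $\Theta(\log(nC))$ phases, and Proposition 2 gives the matching upper bound. □

Every bid counted here is made by a person with more than $n/12$ neighbors. If bids are computed by scanning the bidder's arcs, the worst-case running time for $q=1$ is therefore $\Theta(n^4\log(nC))$. The corresponding bound for forward auction is $O(n^3\log(nC))$.

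Note also that the proof does not use the benefits in the two added components. They may be chosen arbitrarily, so the lower bound is not confined to problems in which every complete assignment is optimal.

### 3.3. The Jacobi version

When unsuccessful bids are counted as well, the complete graph already gives a cubic example.

**PROPOSITION 6.** (a) *Consider the complete bipartite graph with equal benefits. Use the Jacobi version, switch after every added pair, and resolve ties between neighbors and between bidders by lowest number. For any starting prices and any $\varepsilon>0$, at least $n^3/12-O(n^2)$ bids are submitted in a phase.*

(b) *On any problem, the forward Jacobi algorithm submits $O(n^2\log n)$ bids in each phase of geometric scaling.*

*Proof.* (a) In each iteration, all bidders select the same node and bid the same amount, so the bidder of lowest number wins.

All persons start at the smallest object height $\sigma$, and they first enter the assignment in order of their numbers. During a reverse step, the unassigned persons are still at height $\sigma$. Every unassigned object has height at least $\sigma$: this holds initially, and a displaced object was the partner of a highest person.

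Suppose that a reverse step ends with $t<n$ pairs. Person $t$, at height $\sigma$, was preferred to persons $1,\ldots,t-1$ and was then lowered. All $t$ assigned objects are therefore strictly below $\sigma$. In the next forward step, each of them must be taken before any unassigned object. That step has at least $t+1$ iterations, each with $n-t$ bidders. Adding $(t+1)(n-t)$ over even $t$ gives the result.

(b) Let $G_0$ be the initial gap, and consider an iteration with at least $l$ bidders. For the sake of the argument, reset the profits of the unassigned persons by (2), using the current prices. This preserves (1), and the derivation of (5) remains valid. Hence some bidder $i$ has $\rho_i\le(G_0+n)/l$.

Since (2) also held initially, the object selected by $i$ has $\Delta_j\le\rho_i$, and $\Delta_j$ now increases by at least one. There are thus at most $n\big((G_0+n)/l+1\big)$ iterations with $l$ or more bidders. Add over $l=1,\ldots,n$ and use (3). □

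## 4. Bidding in rounds

In the oscillator, one chain of bids proceeds while the other unassigned nodes wait. It is natural to ask whether the quadratic bound returns when every node has its turn.

In a *round*, each node on the bidding side that is unassigned at the start of the round makes one Gauss–Seidel bid, in any order. Displaced nodes wait for the next round, as they would in a first-in first-out queue. The direction changes after each round in which the assignment has grown.

**PROPOSITION 7.** *Let $k\ge13$ and $n=21k^3+6k+1$. There is an $n\times n$ problem with equal benefits, and a starting triple $(S,\pi,p)$ satisfying $\varepsilon$-CS with gap at most $4n$, from which bidding in rounds with ties resolved by lowest number takes at least $(n/22)^{7/3}$ rounds. The Jacobi version with the same switching and tie rules takes the same number of iterations. Forward auction from this triple has at most $6n^2+2n$ successful bids.*

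Put $\ell=k^3$. The problem has three parts. In an *engine*, two unassigned persons sink by $\Theta(\ell)$ in every few runs. *Timers* cause the switches that keep the engine going. A *reservoir* converts the accumulated depth into one long price war.

### 4.1. The engine

The engine consists of two loops with one common object $c$:

$$c=e'_0,\ e_1,\ e'_1,\ \ldots,\ e_{8\ell},\ e'_{8\ell}=c,\qquad c=f'_0,\ f_1,\ f'_1,\ \ldots,\ f_{8\ell},\ f'_{8\ell}=c.$$

The $e_i$ and $f_i$ are persons. Within each loop, the objects other than $c$ are numbered in decreasing order of their subscripts.

**DEFINITION 3.** Let $U,V,\beta,\gamma$ be integers with $V\le U\le V+4\ell$ and $\ell\le\beta\le2\ell\le\gamma\le3\ell$, and put $W=V-2\beta+1$. The engine is in *position* $(U,V,\beta,\gamma)$ if $e'_\gamma$ is unassigned at height $V-1+\gamma$, and the persons are as follows.

| Persons | Height | Partner |
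|---|---|---|
| $e_i$, $1\le i\le\gamma$ | $W-i$ | $e'_{i-1}$ |
| $e_i$, $\gamma<i<\beta+4\ell$ | $V-1+i$ | $e'_i$ |
| $e_i$, $\beta+4\ell\le i\le8\ell$ | $U-i$ | $e'_{i-1}$, except that $e_{\beta+4\ell}$ is unassigned |
| $f_i$, $1\le i<\beta$ | $W-1+i$ | $f'_i$ |
| $f_i$, $\beta\le i\le8\ell$ | $V-i$ | $f'_{i-1}$, except that $f_\beta$ is unassigned |

Every position satisfies $\varepsilon$-CS. Within a row, consecutive heights differ by one. At the ends of the rows, the required inequalities follow from

$$W\le V,\qquad U-4\ell\le V,\qquad V-\beta=W-1+\beta,\qquad V-8\ell\le U-8\ell\le W.$$

**PROPOSITION 8.** *Let $t\in[\ell,2\ell]$ and $\bar\gamma\in[2\ell,3\ell]$ be integers. From position $(U,V,\beta,\gamma)$, perform*

$$4\ell-\beta+t\ \text{ forward rounds, and then }\ 8\ell-\gamma+2(t-1)+\bar\gamma\ \text{ reverse rounds}. \tag{8}$$

*The assignment does not grow, and the engine reaches position $(V,W,t,\bar\gamma)$ with the loops interchanged. If instead the forward rounds are continued, the assignment grows in round $4\ell-\beta+\gamma+1$. In both cases, all heights up to that point stay below $V+11\ell$.*

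*Proof.* In the forward rounds, $e_i$ takes $e'_i$ at $V-1+i$ for $i=\beta+4\ell,\ldots,8\ell$. This displaces $e_1$, and then $e_i$ takes $e'_i$ at $V-1+8\ell+i$ for $i=1,2,\ldots$.

Meanwhile $f_i$ takes $f'_i$ at $W-1+i$ for $i=\beta,\beta+1,\ldots$. The first of these bids is decided by the tie rule.

If the forward rounds continue, $e_\gamma$ takes the unassigned object $e'_\gamma$ in round $4\ell-\beta+\gamma+1$. The other bidder in that round is $f_{\gamma+4\ell}$, so the second chain has not reached $c$. If they stop as in (8), the unassigned persons are $e_t$, at height $W-t$, and $f_{t+4\ell}$.

In the reverse rounds, $e'_{i-1}$ takes $e_i$ at $W-i$ for $i=\gamma+1,\ldots,8\ell$. Now $c$ bids. Its two highest neighbors are $e_1$, at $V+8\ell$, and $f_1$, at $W$. Hence $e'_{i-1}$ takes $e_i$ at $W-i$ for $i=1,\ldots,t-1$.

Object $e'_{t-1}$ then finds $e_{t-1}$ one unit higher than the unassigned person $e_t$, and the bidding turns back. With $X=W-2t+1$, object $e'_i$ takes $e_i$ at $X-1+i$ for $i=t-1,\ldots,1$.

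When $c$ bids again, its neighbors $f_1,e_1,f_{8\ell},e_{8\ell}$ have heights

$$W>X>V-8\ell>W-8\ell.$$

Therefore $f'_{i-1}$ takes $f_i$ at $X-i$ for $i=1,\ldots,\bar\gamma$. The number of reverse bids is that of (8), and the resulting heights and partners are those of position $(V,W,t,\bar\gamma)$ with the loops interchanged. All the heights listed are below $V+11\ell$. □

Thus each run may have any of $\ell+1$ consecutive lengths. These lengths are positive, at most $5\ell$ for a forward run, and at most $13\ell$ for a reverse run. Each pair of runs lowers $V$ by at least $2\ell-1$.

### 4.2. The timers

Let $g=k^2+1$. A *timer with setting* $d\ge1$ has two parts. The lower part has $g+1$ persons and $g$ objects, at height $0$. The upper part has $g$ persons and $g+1$ objects, at height $d$. Each part is a complete bipartite graph with $g$ assigned pairs. In addition, every lower person is adjacent to every upper object. A timer is a feasible problem and satisfies $\varepsilon$-CS.

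**PROPOSITION 9.** *Suppose that the directions of the first $\tau$ rounds are given, and that all later rounds have one direction. There is a setting $d\le\tau/k^2+3$ for which the timer's assignment is completed in one of the rounds $\tau+1,\ldots,\tau+\ell$.*

*Proof.* First perform the $\tau$ rounds without the arcs between the parts. Let $x$ be the rise of the largest height in the lower part, and $y$ the fall of the smallest height in the upper part. These numbers do not depend on $d$, and Proposition 3 gives $x+y\le\tau/k^2+2$.

Set $d=x+y+1$. During these rounds, the lower part stays strictly below the upper part. Restoring the omitted arcs therefore changes no bid.

Each forward bid has replaced the smallest object height in the lower part by the second smallest plus one. So the lower objects remain within one unit of each other, and the displaced person is within two units of the highest. The upper part is symmetric. After round $\tau$, all heights thus lie in $[x-2,x+3]$.

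Suppose that the later rounds are forward. Every person is adjacent to the unassigned object. Each bid that does not complete the assignment therefore raises, by at least one, one of the other $2g$ objects whose height is at most $x+3$. There can be at most $12g$ such bids. The reverse case is symmetric, since every object is adjacent to the unassigned person. Finally, $12g+1\le\ell$ for $k\ge13$. □

### 4.3. The complete problem

*Proof of Proposition 7.* Take the engine in position $(0,0,\ell,2\ell)$, together with $2k$ timers and a reservoir. The reservoir is a complete bipartite graph with $\ell+1$ persons, all assigned, and $\ell+2$ objects. All its nodes have height $12\ell$. One further arc, the *link*, joins the person initially called $e_1$ to a reservoir object.

The number of persons, and of objects, is

$$16\ell+(\ell+1)+2k(2g+1)=n.$$

The problem is feasible: use the link, assign every other $e_i$ to $e'_{i-1}$ and every $f_i$ to $f'_i$, and complete the reservoir and the timers. The link satisfies $\varepsilon$-CS.

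We set the timers in order, so that the $r$th timer ends the $r$th run. Suppose that the first $r-1$ runs have been determined. Let $\tau$ be the round in which run $r$ would end if it had the shortest length allowed by (8), and set timer $r$ by Proposition 9. It is then completed at one of the allowed ends of run $r$. Since $\tau\le18k\ell$, its setting is at most $18k^2+3$.

The first $2k+1$ runs contain at most $13k\ell$ reverse rounds. By Proposition 3, the reservoir heights fall by at most $13k<\ell$ during this time, and so stay above $11\ell$. The engine heights stay below $11\ell$. The link therefore affects no bid, and by induction on the rounds, the engine and the timers follow the schedule just constructed. No bid affects another bid of the same round, so the order within a round is immaterial and the Jacobi version has the same execution.

After $2k$ runs, all timers are complete and $V\le-k(2\ell-1)$. The next run is forward, and ends when the engine gains a pair. At that time, all engine heights are below $11\ell-k(2\ell-1)$.

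The last run is reverse. It has one bid per round and starts in the reservoir, while the remaining unassigned person is in the engine. Before the link can be used, every reservoir person must fall to the height of the link's person or below. This is a fall of more than $k(2\ell-1)$. By Proposition 3, the number of rounds required is more than

$$\ell k(2\ell-1)\ge k^7\ge(n/22)^{7/3}.$$

It remains to bound the initial gap. With equal benefits, $G-n$ is the total height of the unassigned objects minus that of the unassigned persons. The engine contributes $8\ell-1$, the reservoir $12\ell$, and the timers at most $36\ell+6k$. Hence $G\le4n$, and the bound for forward auction follows from Proposition 1. □

The starting point in Proposition 7 has a gap of the same order as (3), but we have not shown that it arises from earlier scaling phases. For bidding in rounds from a gap of $O(n)$, Propositions 2 and 7 place the worst-case exponent between $7/3$ and $3$. Its exact value is left open.
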